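# ON PROPER DISTRIBUTION FUNCTION ESTIMATION BEYOND THE SECOND ORDER BIAS BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a nonnegative kernel and a nonrandom bandwidth, kernel and reflection estimators of a distribution function are averages of distribution functions, each built from one observation. We study what such an average can achieve when each term may use $k$ observations. The criterion is $n$ times the reduction in mean integrated squared error relative to the empirical distribution function, guaranteed over a Hölder ball of densities on $[0,1]$ that have smoothness $\beta$ and are bounded away from zero. For $\beta>3$ and fixed $k$, the best gain has exact order $n^{-1/3}$ if $k=1$, $n^{-1/4}$ if $k=2$, and $n^{-1/(\beta+1)}$ for every $k\ge3$. For $2\le\beta\le3$ and fixed $k\ge3$, it is $n^{-(\beta+5)/(7\beta+11)}$ up to logarithms. For every $\beta>1$, the unrestricted order $n^{-1/(2\beta+1)}$ is reached if and only if $k$ is at least of order $n^{1/(2\beta+1)}$. Our estimators are tuned to the class and, for large $n$, beat the empirical distribution function at every point of $(0,1)$, however close to an end point.

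**Keywords:** Bias reduction, Boundary effects, Distribution function, Reflection, Second order minimax, U-statistics.

**AMS Subject Classification:** 62G05, 62G20, 62C20.

## 1. Introduction

Consider a sample $X_1,\dots,X_n$ from a density $f$ on $[0,1]$, with distribution function $F$ and empirical distribution function (EDF) $F_n$. Nadaraya [14] smoothed $F_n$ by an integrated kernel $K$ with bandwidth $h$. At interior points this lowers the variance by order $h/n$ and creates a bias of order $h^2$ (Azzalini [2], Reiss [15]). Balancing the two effects gives a relative gain of order $n^{-1/3}$ over the EDF.

Near an end point where $f$ is positive, the bias has order $h$. Tenreiro [16] corrected this by boundary kernels, and Koláček and Karunamuni [11] by generalized reflection. Almi and Sayah [1] restored the order $h^2$ with

$$F_G(x)=\frac1n\sum_{i=1}^n\Big\{K\Big(\frac{x-X_i}{h}\Big)+K\Big(\frac{x-2+g(X_i)}{h}\Big)\Big\},\tag{1}$$

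where $g$ is chosen without a pilot estimate. Each term of (1) is monotone, takes values in $[0,1]$, and involves one observation. How far can bias reduction go within this structure?

Kernels that change sign give larger gains for smoother densities (Falk [5], Berg and Politis [3]), but their integrals are not monotone. Golubev and Levit [7] developed the second order minimax theory for unrestricted estimators, in which smoothness $\beta$ gives a gain of order $n^{-1/(2\beta+1)}$. Positive linear approximation, by contrast, saturates at the second order (Korovkin [12]). The usual remedies, for densities or distribution functions, use pilot estimates or nonlinear operations on the whole sample [8, 10, 17, 19]. We know of no earlier determination of the gain over the EDF between these two extremes.

We therefore consider averages of distribution functions, each computed from at most $k$ observations. This class contains every subsample aggregate [4] of a proper estimator. A bootstrap draw from one of its members needs only $k$ observations, selected without looking at the data. For Hölder densities bounded away from zero, with $\beta>3$ and $k$ fixed, we prove that the best guaranteed gain satisfies

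$$\Gamma_{n,k}\asymp\begin{cases}n^{-1/3},&k=1,\\ n^{-1/4},&k=2,\\ n^{-1/(\beta+1)},&k\ge3.\end{cases}$$

Pairs break the classical barrier, by reflecting two close observations in each other, but they meet a new one. Triples remove saturation, yet use exactly half of the available smoothness, and no larger fixed $k$ improves the order. We also find, for every $\beta>1$, how fast $k$ must grow to recover the unrestricted order.

Section 2 contains the estimators, their properties and the impossibility results. Section 3 relates these to existing methods, and Section 4 concludes.

## 2. Main results

Let $q$ be the largest integer smaller than $\beta$, and put

$$\|f\|_\beta=\max_{j\le q}\|f^{(j)}\|_\infty+\sup_{x\ne y}\frac{|f^{(q)}(x)-f^{(q)}(y)|}{|x-y|^{\beta-q}}.$$

We work under two assumptions.

- $A_1$: $f$ belongs to the set $\mathcal F$ of densities on $[0,1]$ with $f\ge b$ and $\|f\|_\beta\le L$.
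- $A_2$: $\beta\ge1$ and $0<b<1<L$.

Unless stated otherwise, constants depend only on $\beta,b,L$. The $L^2[0,1]$ norm is written $\|\cdot\|_2$.

A *proper estimator of degree $k$* is an estimator

$$\hat F(x)=\sum_{I\subset\{1,\dots,n\},\ |I|\le k}\lambda_I\,H_I\big(x;(X_i)_{i\in I}\big).$$

Here the weights $\lambda_I\ge0$ are nonrandom with sum one, and each $H_I$ is measurable, nondecreasing in $x$, and takes values in $[0,1]$. Both may depend on $n$. Denote this class by $\mathcal P_k$, and define

$$\gamma_f(\hat F)=n\big\{E_f\|F_n-F\|_2^2-E_f\|\hat F-F\|_2^2\big\},\qquad \Gamma_{n,k}=\sup_{\hat F\in\mathcal P_k}\ \inf_{f\in\mathcal F}\gamma_f(\hat F).$$

Projection onto the convex set of distribution functions does not increase the $L^2$ error. Thus $\Gamma_{n,n}$ is the best gain among all estimators.

For a function $R$ of $j\le n$ observations, let $U_n(R)$ be its average over ordered $j$-tuples of distinct indices.

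**Lemma 2.1.** *Fix $x$, and let $\hat F(x)=F_n(x)+U_n(R)$ with $R$ bounded. Put $\psi(y)=\sum_{i\le j}E(R\mid X_i=y)$. Then*

$$nE\big(\hat F(x)-F(x)\big)^2-F(x)(1-F(x))=2\,\mathrm{Cov}\big(1_{\{X\le x\}},\psi(X)\big)+\mathrm{Var}\,\psi(X)+n(ER)^2+\vartheta,\tag{2}$$

*where $0\le\vartheta\le j^2E(R^2)/n$.*

*Proof.* We may symmetrize $R$, since this does not increase $E(R^2)$. The covariance in (2) equals $n\,\mathrm{Cov}(F_n(x),U_n(R))$. In Hoeffding's decomposition [9], the linear component contributes $\mathrm{Var}\,\psi(X)$ to $n\mathrm{Var}\,U_n(R)$. The contribution of degree $i\ge2$ to $\mathrm{Var}\,U_n(R)$ is $\binom ji/\binom ni\le(j/n)^2$ times its contribution to $\mathrm{Var}\,R$. □

Up to an irrelevant additive constant, $\psi$ is the influence function of $ER$, regarded as a functional of the sampling law.

### 2.1. The proposed estimators

We send the end points to infinity by setting $t=\log\{x/(1-x)\}$ and $T_i=\log\{X_i/(1-X_i)\}$. Let $P$, $p$ and $P_n$ be the law, density and empirical measure of the $T_i$. We define probability measures $\hat P_j$ and take $\hat F_j(x)=\hat P_j((-\infty,t])$. Below, $c_0>0$ is a small constant.

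**One observation.** With $h=c_0n^{-1/3}$, let $\hat P_1=(2n)^{-1}\sum_i(\delta_{T_i-h}+\delta_{T_i+h})$.

**Reflection of pairs.** With $w=c_0n^{-1/8}$, let $\hat P_2=U_n(H)$, where

$$H(y_1,y_2)=\begin{cases}\frac1{18}\delta_{2y_1-y_2}+\frac89\delta_{(y_1+y_2)/2}+\frac1{18}\delta_{2y_2-y_1},&|y_1-y_2|\le2w,\\[2pt] \frac12\delta_{y_1}+\frac12\delta_{y_2},&\text{otherwise.}\end{cases}$$

This replacement preserves the first three moments of the pair.

The next two estimators do not conserve mass locally. An extra observation $z$ makes up the difference: for a signed measure $\nu$, write

$$\nu^{[z]}=1_{\{|z|\le1\}}\big(\nu-\nu(\mathbb R)\delta_z\big).$$

**Reweighting.** Let $\kappa$ be even, supported in $[-1,1]$, bounded by $1/3$ in absolute value, and such that

$$\int u^j\kappa(u)\,du=0\quad(0\le j\le q+1),\qquad \kappa_1:=\int_0^1u\kappa(u)\,du>0.$$

For example, subtract from $|u|$ its $L^2[-1,1]$ projection on the polynomials of degree at most $q+1$, and rescale. For an integer $1\le m\le n^{1/(2\beta+1)}$, let $w=c_0(nm)^{-1/(2\beta+2)}$. Put

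$$\nu(y;y_1,\dots,y_m)=\kappa\big((y_j-y)/w\big)\,\delta_y,$$

where $j$ is the first index with $|y_j-y|\le w$, and put $\nu=0$ if there is none. Define $\hat P_3=P_n+U_n(\nu^{[z]})$, with $U_n$ acting on all $m+2$ arguments.

This estimator is proper of degree $3m$. Indeed, take $3m$ points $u_i,y_i,z_i$, $i\le m$, and add $m^{-1}\sum_i\nu(u_i;y_1,\dots,y_m)^{[z_i]}$ to their empirical measure. No weight changes by more than $1/(3m)$, so the result is a probability measure. Its $U_n$-average is $\hat P_3$.

**Displacement with reweighting.** For $2\le\beta<3$, put

$$w=c_0n^{-4/(7\beta+11)},\qquad v=w^{(\beta-1)/2},\qquad h=(w^3/v)^{1/2}=o(w).$$

Let $\sigma=1_{[-v,v]}$, let $J$ be a smooth even density supported in $[-1,1]$, and write $J_w=w^{-1}J(\cdot/w)$. Let $\Delta a=a(\cdot+h)-2a+a(\cdot-h)$. Define $\hat P_4=P_n+U_n(\nu^{[z]})$, where now

$$\nu(y_1,y_2)=\theta\Big[\sum_\pm\sigma(y_1\pm h-y_2)\,\delta_{y_1\pm h}-2\big(\sigma+v\,\Delta J_w\big)(y_1-y_2)\,\delta_{y_1}\Big].$$

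Since $v|\Delta J_w|\le Cvh^2/w^3=C$, we can fix $\theta>0$ so that $\nu$ has total variation at most $1/3$. Its negative part is carried by $y_1$. Hence $\hat P_4$ is proper of degree 3.

Throughout, $a_\beta=(\beta+5)/(7\beta+11)$.

**Theorem 2.1** (Attainable gains)**.** *Assume $A_1$ and $A_2$, and let $c_0$ be small enough. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, $f\in\mathcal F$ and $x\in(0,1)$,*

$$nE_f\big(\hat F(x)-F(x)\big)^2\le F(x)(1-F(x))-c\,\gamma_n\,x^2(1-x)^2$$

*in each of the following cases:*

1. *$\hat F=\hat F_1$ and $\gamma_n=n^{-1/3}$;*
2. *$\beta\ge3$, $\hat F=\hat F_2$ and $\gamma_n=n^{-1/4}$;*
3. *$\beta>1$, $\hat F=\hat F_3$ and $\gamma_n=(m^\beta/n)^{1/(\beta+1)}$, uniformly in $1\le m\le n^{1/(2\beta+1)}$;*
4. *$2\le\beta<3$, $\hat F=\hat F_4$ and $\gamma_n=n^{-a_\beta}$.*

*Proof.* Put $\omega(t)=x(1-x)\asymp e^{-|t|}$. Then $p(t)=f(x)\omega(t)\ge b\,\omega(t)$, and the $\beta$-Hölder norm of $p$ on $[t-1,t+1]$ is at most $C\omega(t)$. Fix $t$, and write $\omega_t=\omega(t)$ and $I=1_{\{T\le t\}}$. We apply (2) on the transformed scale, using

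$$|\mathrm{Cov}(I,\xi)|\le E|\xi|,\qquad \mathrm{Var}\,\psi\le\|\psi\|_\infty E|\psi|.$$

*Case 1.* Here $\psi=R=\frac12(1_{(t,t+h]}-1_{(t-h,t]})$, $\vartheta=0$ and $ER=O(h^2\omega_t)$. The right side of (2) is

$$-\tfrac12hp(t)+O(h^2\omega_t+nh^4\omega_t^2),$$

and $nh^4=c_0^3h$.

*Case 2.* Write the pair as $u\pm s$ with $s>0$. The density of $(u,s)$ is $4p(u-s)p(u+s)$, and

$$R=1_{\{s\le w\}}\Lambda\big((t-u)/s\big).$$

Almost everywhere, $\Lambda$ is odd and equals $4/9$ on $(0,1)$, $-1/18$ on $(1,3)$, and zero on $(3,\infty)$. Its moments of orders $0,1,2$ vanish. Taylor's formula therefore gives

$$ER=4\int_0^ws\int\Lambda(z)\,p(t-sz-s)\,p(t-sz+s)\,dz\,ds=O(w^5\omega_t^2).$$

With $z=(t-u)/s$, the number of members of the pair below $t$ is $0$, $1$ or $2$ according as $z<-1$, $|z|<1$ or $z>1$. The integral of this number against $\Lambda$ is $-2/9$. Hence

$$\mathrm{Cov}(I,\psi)=-\tfrac49w^2p(t)^2+O(w^3\omega_t^2).$$

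Also $|\psi(y)|\le Cw\omega_t1_{\{|y-t|\le4w\}}$ and $E(R^2)\le Cw^2\omega_t^2$. The right side of (2) is thus at most

$$w^2\omega_t^2\big\{-\tfrac89b^2+C(w+n^{-1}+nw^8)\big\},$$

and $nw^8=c_0^8$.

*Preparation for Cases 3 and 4.* In both cases $ER=\int\varphi\,d(E\nu)$, where

$$\varphi(y)=\int_{-1}^1\big(1_{\{y\le t\}}-1_{\{z\le t\}}\big)P(dz).$$

This step function has one jump, at $t$, of size $-\alpha$, where $\alpha=P([-1,1])\ge c$. Let $\bar\varphi$ be the indicator of $(-\infty,t]$ if $t<-1$, of $(t,\infty)$ if $t>1$, and of $\mathbb R$ otherwise. Then

$$|\varphi|\le\bar\varphi,\qquad\int\bar\varphi\,\omega^2\le C\omega_t^2.\tag{3}$$

The contribution of the extra observation to $\psi$ is bounded by $\int\bar\varphi\,d|E\nu|$.

*Case 3.* Put

$$\pi(y)=P([y-w,y+w]),\qquad a(y)=\sum_{j=0}^{m-1}(1-\pi(y))^j,\qquad e(y)=\int\kappa\Big(\frac{z-y}{w}\Big)P(dz).$$

The measure $E\nu$ has density $aep$. Since $mw\le c_0$, we have $m/2\le a\le m$, $|\partial a/\partial\pi|\le m^2$ and $|a'|\le Cm$.

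The vanishing moments of $\kappa$ give $|e|\le Cw^{\beta+1}\omega$. They also show that the antiderivative $w\int\kappa(u)P((-\infty,y+wu])\,du$ of $e$ is $O(w^{\beta+2}\omega(y))$. Integration by parts and (3) yield

$$|ER|\le Cmw^{\beta+2}\omega_t^2.$$

Differentiate $ER=\int\varphi\,a\,e\,dP$ with respect to $P$. Differentiation of the factor $e$ produces

$$\psi_0(z)=\int\varphi(y)a(y)\kappa\Big(\frac{z-y}{w}\Big)p(y)\,dy.$$

The other three terms, from $\varphi$, $a$ and $dP$, retain the factor $e$. Their sum $\psi_1$ satisfies

$$\|\psi_1\|_\infty\le Cmw^{\beta+1},\qquad E|\psi_1|\le Cmw^{\beta+1}\omega_t^2.$$

Since $\int\kappa=0$, we have $|\psi_0|\le Cmw^2\bar\varphi\,\omega$ outside $[t-w,t+w]$. Inside this interval, $|\psi_0|\le Cmw\omega_t$. Thus $\mathrm{Var}\,\psi\le Cm^2w^3\omega_t^2$.

In the double integral for $\mathrm{Cov}(I,\psi_0)$, write

$$1_{\{z\le t\}}-F(x)=\big(1_{\{y\le t\}}-F(x)\big)+\big(1_{\{z\le t\}}-1_{\{y\le t\}}\big).$$

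The first bracket again produces the factor $e$. The second confines $y$ and $z$ to opposite sides of $t$, within distance $w$. There $a(y)p(y)p(z)=a(t)p(t)^2+O(mw\omega_t^2)$, and the integral of $\kappa((z-y)/w)$ over each of the two regions is $\kappa_1w^2$. Therefore

$$\mathrm{Cov}(I,\psi)=-\alpha\kappa_1a(t)p(t)^2w^2+O\big(m(w^{\beta+1}+w^3)\omega_t^2\big).$$

Finally, $E(R^2)\le m\int\bar\varphi\,\pi p\le Cmw\omega_t^2$. The right side of (2) is at most

$$mw^2\omega_t^2\Big\{-c+C\Big(w^{\beta-1}+mw+\frac{m^2}{nw}+nmw^{2\beta+2}\Big)\Big\}.$$

Here $mw\le c_0$, $nmw^{2\beta+2}=c_0^{2\beta+2}$, and $m^2/(nw)\le c_0^{-1}n^{3/(2\beta+1)-1}\to0$. The claim follows because $mw^2=c_0^2\gamma_n$.

*Case 4.* Put $\tilde p=(2v)^{-1}\sigma*p$. The density of $E\nu$ is

$$2\theta v\{\tilde p\,\Delta p-p\,(J_w*\Delta p)\}=2\theta v\{(\tilde p-p)\Delta p+p\,\Delta(p-J_w*p)\}.$$

Since $2\le\beta<3$, we have $\tilde p-p=O(v^2\omega)$, $\Delta p=O(h^2\omega)$ and $p'-J_w*p'=O(w^{\beta-1}\omega)$. In particular, $\Delta(p-J_w*p)$ has an antiderivative of size $O(h^2w^{\beta-1}\omega)$. Integration by parts and (3) give

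$$|ER|\le Cvh^2(v^2+w^{\beta-1})\omega_t^2\le Cw^{\beta+2}\omega_t^2.$$

Differentiation with respect to $P$ gives

$$\psi=2\theta v\,\Delta(\varphi\tilde p)-2\theta v\,(\Delta J_w)*(\varphi p)+\psi_1.$$

Every term of $\psi_1$ retains a factor $\Delta p$ or $J_w*\Delta p$, so $E|\psi_1|\le Cvh^2\omega_t^2$.

The first term is $O(vh^2\bar\varphi\,\omega)$ outside $[t-h,t+h]$. Inside, it equals

$$2\theta\alpha vp(t)\big(1_{(t,t+h]}-1_{(t-h,t]}\big)+O(v^2\omega_t).$$

The second term is $O(vh^2\bar\varphi\,\omega)$ outside $[t-2w,t+2w]$, and $O(vh^2w^{-2}\omega_t)$ inside. Consequently

$$\mathrm{Cov}(I,\psi)=-2\theta\alpha\,vh\,p(t)^2+O\big(vh(v+h/w)\omega_t^2\big).$$

Moreover, $\|\psi\|_\infty\le Cv$, $E|\psi|\le Cvh\omega_t^2$ and, by (3), $E(R^2)\le C\omega_t^2$. Since $vh=w^{(\beta+5)/4}\asymp n^{-a_\beta}$, the right side of (2) is at most

$$vh\,\omega_t^2\big\{-c+Cnw^{(7\beta+11)/4}+o(1)\big\}.$$

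The middle term is small when $c_0$ is small. □

### 2.2. Limits for all proper estimators

**Theorem 2.2** (Upper bounds on the gain)**.** *Under $A_1$ and $A_2$, the following hold.*

1. *$\Gamma_{n,1}\le Cn^{-1/3}$ and $\Gamma_{n,2}\le Cn^{-1/4}$.*
2. *For fixed $k\ge3$,*
$$\Gamma_{n,k}\le\begin{cases}C_k\,n^{-1/(\beta+1)},&\beta>3,\\ C_k\,n^{-a_\beta}(\log n)^{k-2},&1<\beta\le3.\end{cases}$$
3. *For all $1\le k\le n$, with $C$ independent of $k$,*
$$\Gamma_{n,k}\le C\min\Big\{\big(k^{2\beta-2}/n^3\big)^{1/(4\beta+5)},\ n^{-1/(2\beta+1)}\Big\}.$$

*Proof.* The idea is that variance reduction requires mass to be moved, while positivity and small bias limit how far it can move.

**Step 1: a formula for the variance reduction.** Averaging over permutations of the sample does not increase the risk. We may therefore take $\hat F=U_n(H)$, where $H(\cdot\,;y_1,\dots,y_k)$ is symmetric in $y$ and is the distribution function of a probability measure on $[0,1]$. Since $F_n\in\mathcal P_k$, we may also assume $\gamma_f(\hat F)\ge0$ for all $f\in\mathcal F$.

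Put

$$R(x;y)=H(x;y)-\frac1k\sum_{i\le k}1_{\{y_i\le x\}},\qquad B_f(x)=E_fR(x;X_1,\dots,X_k),$$

and let $\psi_x$ be the function of Lemma 2.1. For a Lipschitz function $Q$ on $[0,1]^2$, define

$$D_f(Q)=-\int_0^1\mathrm{Cov}\big(\partial_1Q(x,X),\psi_x(X)\big)\,dx.$$

Let $V_f$ be its value at $Q(u,y)=|u-y|$. By (2),

$$\gamma_f(\hat F)\le V_f-\int_0^1\mathrm{Var}\,\psi_x\,dx-n\|B_f\|_2^2.\tag{4}$$

Given $X_1,\dots,X_k$, draw $U$ from $H$, and put $Z=U-X_1$. Write $\bar Q(u)=\int Q(u,y)f(y)\,dy$. The measure $R(du)$ has total mass zero, so integration by parts gives

$$\begin{aligned}D_f(Q)&=kE\int\{Q(u,X_1)-\bar Q(u)\}\,R(du)\\&=kEQ(U,X_1)-EQ(X_1,X_1)+O(k\|\bar Q\|_\infty).\end{aligned}\tag{5}$$

In particular,

$$V_f=kE\int|u-X_1|\,R(du)+k\int_0^1(2F-1)B_f.\tag{6}$$

**Step 2: separation of scales.** Fix an even integer $N\ge\beta+2$. Let $\zeta$ be the density of a sum of $N$ independent uniform variables on $[-\frac12,\frac12]$. We use two standard properties of this B-spline:

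- For each real $s$, the weights $\zeta(s-l)$, $l\in\mathbb Z$, form a probability distribution with mean $s$ and variance $N/12$.
- We have $\zeta(s/2)=\sum_{|j|\le N/2}c_j\zeta(s-j)$, where $c_j=c_{-j}\ge0$ and the $c_j$ of each parity sum to one.

For dyadic $\ell\le1$, put $\eta_{\ell l}(y)=\zeta(y/\ell-l)$, keeping only the functions that do not vanish identically on $[0,1]$. Then

$$\Big\|\sum_lz_l\eta_{\ell l}\Big\|_\beta\le C\ell^{-\beta}\quad\text{whenever all }|z_l|\le1.\tag{7}$$

Call $Q$ *regular at scale $\ell$* if $Q(u,y)=\sum_lb_l(u)\eta_{\ell l}(y)$, with Lipschitz coefficients satisfying $\sum_l\|b_l'\|_2^2\le C$. For such $Q$,

$$D_f(Q)=-\sum_l\langle b_l',\dot B_f[\eta_{\ell l}]\rangle,\qquad\text{where }\dot B_f[\eta](x)=\mathrm{Cov}(\eta(X),\psi_x(X)).\tag{8}$$

Let $A_\ell(u,y)=\sum_l|u-\ell l|\,\eta_{\ell l}(y)$. It equals $|u-y|$ when $|u-y|\ge N\ell/2$, and it is regular at scale 1 when $\ell=1$. By the second spline property, $A_\ell-A_{2\ell}$ has coefficients

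$$b_l(u)=|u-\ell l|-\sum_jc_{l-2j}|u-2\ell j|.$$

These are 2-Lipschitz and vanish for $|u-\ell l|\ge N\ell/2$. Thus $A_\ell-A_{2\ell}$ is regular at scale $\ell$.

Fix a dyadic $w\le1$ and put $M=3N$. Let $\chi$ be a Lipschitz function with $1_{[-N,N]}\le\chi\le1_{[-2N,2N]}$. Define

$$r(u,y)=|u-y|-A_w(u,y)+A_w(u,u)\sum_l\chi(u/w-l)\,\eta_{wl}(y).$$

The function $u\mapsto A_w(u,u)$ is $O(w)$ and $C$-Lipschitz, so the last term is regular at scale $w$. By telescoping, $|u-y|-r$ is a sum of regular functions, at most two at each dyadic scale in $[w,1]$. Also $r$ is $C$-Lipschitz and vanishes on the diagonal, and

$$|r(u,y)|\le C|u-y|\,1_{\{|u-y|\le Mw\}}.$$

We need two further functions regular at scale $w$. Let $Q_0$ and $Q_2$ be $w\sum_la(u/w-l)\eta_{wl}(y)$, with $a(z)=\chi(z/4)$ and $a(z)=(z^2-N/12)\chi(z/4)$ respectively. By the first spline property,

$$Q_0=w,\qquad Q_2=(u-y)^2/w\qquad\text{for }|u-y|\le Mw.$$

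Elsewhere all their terms are nonnegative. Each of $\bar r,\bar Q_0,\bar Q_2$ is $O(w^2)$.

In Steps 3 and 6 we shall prove, for two different measures $\varepsilon$ of the bias, that

$$|D(|u-y|-r)|+|D(Q_0)|+|D(Q_2)|\le C\varepsilon w^{-\beta}.\tag{9}$$

In Step 3, $D=D_f$. In Step 6, $D$, $V$ and all expectations are averaged over a prior. Put $\tau=\varepsilon w^{-\beta}+kw^2$ and $\mathcal E=\{|Z|\le Mw\}$. Applying (5) to $r$, $Q_2$ and $Q_0$ turns (9) into

$$V\le C\tau+CkE(|Z|1_{\mathcal E}),\qquad kE(Z^21_{\mathcal E})\le Cw\tau,\qquad k\Pr(\mathcal E)\le1+C\tau/w.\tag{10}$$

**Step 3: a Korovkin inequality for $k$ points.** In Steps 3–5, constants may depend on $k$. Let $\varepsilon=\sup_{f\in\mathcal F}\|B_f\|_2\le1$. We assume $\varepsilon>0$; otherwise the bounds below hold for every positive $\varepsilon$, and the gain is zero. By (4),

$$n\varepsilon^2\le\sup_{f\in\mathcal F}V_f.\tag{11}$$

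Consider the symmetric multilinear map

$$B(g_1,\dots,g_k)=\int R(\cdot\,;y)\prod_ig_i(y_i)\,dy.$$

By $A_2$, $g/\int g\in\mathcal F$ for all $g$ in a fixed $\|\cdot\|_\beta$-ball around 1. On this ball $\|B(g,\dots,g)\|_2\le C\varepsilon$. The $k$-th mixed finite difference of $g\mapsto B(g,\dots,g)$, with increments $g_1,\dots,g_k$, is $k!\,B(g_1,\dots,g_k)$. By scaling,

$$\|B(g_1,\dots,g_k)\|_2\le C\varepsilon\prod_i\|g_i\|_\beta.\tag{12}$$

Since $\dot B_f[\eta]=kB((\eta-E\eta)f,f,\dots,f)$, we obtain $\|\dot B_f[\eta]\|_2\le C\varepsilon\|\eta\|_\beta$. With independent random signs $z_l$, the sum in (8) equals

$$E\Big\langle\sum_lz_lb_l',\ \dot B_f\Big[\sum_lz_l\eta_{\ell l}\Big]\Big\rangle.$$

By (7) it is $O(\varepsilon\ell^{-\beta})$. Summing over scales proves (9) for every $f\in\mathcal F$.

Next consider $\prod_i(u-y_i)^2$, the test polynomial familiar from Gaussian quadrature. It vanishes at the observations, so its integrals against $H(du)$ and $R(du)$ agree. Expand it into monomials, integrate by parts in $u$, and apply (12) with $g_i(y)=y^{j_i}f(y)$. This gives

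$$E_f\prod_{i=1}^k(U-X_i)^2\le C\varepsilon\qquad(f\in\mathcal F).\tag{13}$$

**Step 4: degrees one and two.** For $k=1$, (6) and (13) give $V_f\le E|Z|+\varepsilon\le C\varepsilon^{1/2}$. By (11), $\varepsilon\le Cn^{-2/3}$, and hence $V_f\le Cn^{-1/3}$.

For $k=2$, let $\rho$ be the distance from $U$ to the segment joining $X_1$ and $X_2$, and let $S=|X_1-X_2|$. Then $|U-X_1|+|U-X_2|=S+2\rho$. By symmetry, (6) becomes

$$V_f=2E\rho+2\int_0^1(2F-1)B_f.\tag{14}$$

For any $s>0$,

$$\rho\le s^{-3}\rho^2(\rho+S)^2+s\,1_{\{S\le s\}}+s^3S^{-2}1_{\{S>s\}}.$$

Indeed, the first term is at least $\rho$ as soon as $\rho>s$ or $\rho>s^3/S^2$. The variable $S$ has a bounded density, and (13) gives $E\rho^2(\rho+S)^2\le C\varepsilon$. Thus $E\rho\le C(\varepsilon s^{-3}+s^2)$.

Taking $s=\varepsilon^{1/5}$ yields $V_f\le C\varepsilon^{2/5}$. By (11), $\varepsilon\le Cn^{-5/8}$, so $V_f\le Cn^{-1/4}$. With (4), this proves part 1.

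**Step 5: fixed degree $k\ge3$.** Choose the dyadic $w$ with $w\le\varepsilon^{1/(\beta+2)}<2w$. Then $\tau\le Cw^2$, and (10) gives

$$V_f\le Cw^2+CE(|Z|1_{\mathcal E}),\qquad E(Z^21_{\mathcal E})\le Cw^3.$$

Let $S_i=|X_i-X_1|$ for $i\ge2$, and $\Pi=\prod_{i=2}^kS_i$. The event $\{\min_iS_i\le2Mw\}$ has probability $O(w)$, so it contributes $O(w^2)$ to $E(|Z|1_{\mathcal E})$. On the remaining part $\mathcal E'$ of $\mathcal E$, we have $|U-X_i|\ge S_i/2$ for all $i\ge2$. Hence (13) implies

$$E(Z^2\Pi^21_{\mathcal E'})\le C\varepsilon.$$

Given $X_1$, the $S_i$ are independent with bounded densities on $[0,1]$. Comparison with a product of $k-1$ uniform variables shows that the density of $\Pi$ at $s$ is at most $C\log^{k-2}(e/s)$. For $0<s\le1$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}E(|Z|1_{\mathcal E'})&\le C\{w^3\Pr(\Pi\le s)\}^{1/2}+C\{\varepsilon E(\Pi^{-2}1_{\{\Pi>s\}})\}^{1/2}\\&\le C\{(w^3s)^{1/2}+(\varepsilon/s)^{1/2}\}\log^{(k-2)/2}(e/s).\end{aligned}$$

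Taking $s=w^{(\beta-1)/2}$ and using (11), we obtain

$$nw^{2\beta+4}\le\sup_fV_f\le Cw^2+Cw^{(\beta+5)/4}\log^{(k-2)/2}(e/w).\tag{15}$$

If $\beta>3$, the right side is $O(w^2)$. It follows that $w^2\le Cn^{-1/(\beta+1)}$, and the same bound holds for $V_f$.

If $1<\beta\le3$, the second term dominates, and (15) gives $w^{(7\beta+11)/4}\le Cn^{-1}(\log n)^{(k-2)/2}$. Substituting this in (15), and using $a_\beta<1$, proves part 2.

**Step 6: arbitrary degree.** Constants are again independent of $k$. We replace (12) by the integration by parts used in the van Trees inequality [6].

Fix a dyadic $w\le1$. Let $\theta_{\ell l}$ be independent with density $\cos^2(\pi\theta/2)$ on $[-1,1]$, and put

$$f_\theta\ \propto\ \exp\Big\{\sum_{w\le\ell\le1}d_\ell\sum_l\theta_{\ell l}\eta_{\ell l}\Big\},\qquad d_\ell=c_1(w\ell)^{\beta/2},$$

where $\ell$ is dyadic. By (7), the exponent has Hölder norm at most $Cc_1$. Thus $f_\theta\in\mathcal F$ for a small constant $c_1$. Now let $\varepsilon^2=E_\theta\|B_{f_\theta}\|_2^2$.

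We have $\partial B_{f_\theta}/\partial\theta_{\ell l}=d_\ell\dot B_{f_\theta}[\eta_{\ell l}]$. The prior scores $W_{\ell l}$ are independent, centered and of variance $\pi^2$. For $Q$ regular at scale $\ell$, integration by parts in (8) gives

$$|E_\theta D_{f_\theta}(Q)|=d_\ell^{-1}\Big|E_\theta\Big\langle\sum_lW_{\ell l}b_l',\,B_{f_\theta}\Big\rangle\Big|\le C\varepsilon/d_\ell.$$

Since $\sum_\ell d_\ell^{-1}\le Cw^{-\beta}$, the averaged forms of (9) and (10) follow.

The support and Lipschitz property of $r$ give

$$|D_f(r)|\le C\Big(w\int_0^1\mathrm{Var}\,\psi_x\,dx\Big)^{1/2}.$$

Averaging (4) and using (9), we find

$$\inf_f\gamma_f(\hat F)\le Cw+C\varepsilon w^{-\beta}-n\varepsilon^2\le C(w+n^{-1}w^{-2\beta}).$$

The choice $w\asymp n^{-1/(2\beta+1)}$ proves the second bound in part 3. It also implies the first bound when $k>n^{1/(2\beta+1)}$.

For $k\le n^{1/(2\beta+1)}$, choose instead $w\le(n^2k^3)^{-1/(4\beta+5)}<2w$, so that $kw\le1$. Write $\varepsilon=s\,kw^{\beta+2}$, which makes $\tau=(1+s)kw^2$. By (10) and the Cauchy–Schwarz inequality,

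$$E_\theta V_{f_\theta}\le C\{\tau+(w\tau)^{1/2}\}\le C(1+s)(kw^3)^{1/2}.$$

The choice of $w$ also gives $n\varepsilon^2\ge cs^2(kw^3)^{1/2}$. Therefore

$$\inf_f\gamma_f(\hat F)\le(kw^3)^{1/2}\sup_{s\ge0}\{C(1+s)-cs^2\}\le C\big(k^{2\beta-2}/n^3\big)^{1/(4\beta+5)}.\qquad\square$$

Integrating Theorem 2.1 over $x$, with $m=1$ in its third case, and combining it with Theorem 2.2 gives the main conclusion.

**Corollary 2.1** (Fixed degree)**.** *Under $A_1$ and $A_2$, as $n\to\infty$:*

1. *$\Gamma_{n,1}\asymp n^{-1/3}$.*
2. *If $\beta\ge3$, then $\Gamma_{n,2}\asymp n^{-1/4}$.*
3. *If $\beta>3$ and $k\ge3$ is fixed, then $\Gamma_{n,k}\asymp n^{-1/(\beta+1)}$.*
4. *If $2\le\beta\le3$ and $k\ge3$ is fixed, then $c\,n^{-a_\beta}\le\Gamma_{n,k}\le C_k\,n^{-a_\beta}(\log n)^{k-2}$.*

At $\beta=3$, the lower bound in part 4 comes from $\hat F_2$, since $a_3=1/4$.

**Corollary 2.2** (Degree needed for the unrestricted order)**.** *Assume $A_1$, $A_2$ and $\beta>1$. Then $\Gamma_{n,n}\asymp n^{-1/(2\beta+1)}$, and for any sequence $k_n\le n$,*

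$$\Gamma_{n,k_n}\asymp\Gamma_{n,n}\quad\Longleftrightarrow\quad\liminf_{n\to\infty}k_n\,n^{-1/(2\beta+1)}>0.$$

*Proof.* Put $k_*=n^{1/(2\beta+1)}$. Part 3 of Theorem 2.2 can be written

$$\Gamma_{n,k}\le Ck_*^{-1}\min\big\{1,(k/k_*)^{(2\beta-2)/(4\beta+5)}\big\}.$$

Conversely, if $k_n\ge ck_*$, use $\hat F_3$ with $m=\lfloor\min(k_n/3,k_*)\rfloor$. Its gain is at least of order $k_*^{-1}$. □

## 3. Comparison with existing estimators

The comparison in this section is theoretical. The integrated risk of the EDF is proportional to $1/n$, so a small gain $\gamma$ is worth a number of additional observations of order $\gamma n$. Table 1 also gives the *effective smoothness* $s$, defined by writing the gain as $n^{-1/(2s+1)}$.

TABLE 1. Exact orders for $\beta>3$.

| Degree $k$ | Best gain | Additional observations | Effective smoothness |
|---|---|---|---|
| $1$ | $n^{-1/3}$ | $n^{2/3}$ | $1$ |
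| $2$ | $n^{-1/4}$ | $n^{3/4}$ | $3/2$ |
| fixed, at least $3$ | $n^{-1/(\beta+1)}$ | $n^{\beta/(\beta+1)}$ | $\beta/2$ |
| at least $cn^{1/(2\beta+1)}$ | $n^{-1/(2\beta+1)}$ | $n^{2\beta/(2\beta+1)}$ | $\beta$ |

### 3.1. Estimators built from single observations

In [1], $K$ is the distribution function of a symmetric density on $[-1,1]$, and $h<1/2$. At $x=1-ch$, $0\le c<1$, the transformation is

$$g(y)=y-y(1-y)^2\int_{-1}^{-c}K(u)\,du.$$

Although $g$ depends on $x$, each summand of (1) is nondecreasing in $x$. Indeed, its second term vanishes unless $1-y<h$, and for such $y$ the derivative of $x+g(y)$ in $x$ is at least $1-h$. The summand is at most one because $g(y)\le y$.

Thus (1) belongs to $\mathcal P_1$ for every nonrandom bandwidth. So do the classical estimator with a nonnegative kernel and the Bernstein estimator [13]. By Theorem 2.2, no choice of kernel or transformation within $\mathcal P_1$ improves on the order $n^{-1/3}$, however large $\beta$ is. When $\beta=1$, part 3 shows that this order is optimal among all estimators.

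### 3.2. Interpolation between pairs

Suppose each term of a degree two estimator puts all its mass between its two observations, as mixup [18] does. Then $\rho=0$ in (14), and (4) gives

$$\gamma_f(\hat F)\le2\|B_f\|_2-n\|B_f\|_2^2\le1/n\qquad(f\in\mathcal F).$$

Such interpolation is worth at most a bounded number of observations. To obtain more from pairs, some mass must be placed outside the pair, as the reflected points of $\hat P_2$ are.

**Remark 3.1.** Our estimators are step functions. Convolving $\hat P_j$ with a smooth density supported in $[-n^{-4},n^{-4}]$ makes them smooth on $(0,1)$ and preserves their degree. This moves $\hat F_j$ by $O(n^{-2})$ in $L^2$, and so changes $\gamma_f$ by $O(1/n)$. Both corollaries therefore hold for smooth estimators as well.

## 4. Conclusions

For Hölder densities bounded away from zero with $\beta>3$, the gain of an average of distribution functions has three regimes at fixed degree: one observation, two observations, and three or more. The second order barrier of the reflection method belongs only to the first. For every $\beta>1$, the unrestricted order requires terms that involve at least a constant multiple of $n^{1/(2\beta+1)}$ observations, and that many suffice.

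The bounds for small degree concern estimators that are proper term by term. A bandwidth selected from the whole sample generally raises the degree to $n$. Our constructions use $\beta$, $b$ and $L$, and we make no claim about their finite sample performance. We have not determined the exponent for $k=2$ with $1<\beta<3$, for fixed $k\ge3$ with $1<\beta<2$, or for $k$ growing more slowly than $n^{1/(2\beta+1)}$. The logarithmic factor in part 4 of Corollary 2.1 also remains open.
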